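\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Bayesian investment and reinsurance over long horizons]{Bayesian investment and reinsurance with dependent risks over long horizons: a stationary solution and risk-adjusted certainty equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the investment and reinsurance problem of B\"auerle and Leimcke, large claims trigger drops of the stock, the claim size distribution is learned, and utility is exponential. Their main theorem expresses the optimal strategy through an unknown solution of a generalized HJB equation. In the same model (finitely many claim size densities with exponential moments) we identify this solution up to a relative error which is exponentially small in the remaining time, uniformly in the belief. Once the posterior is reweighted by the complete information values, the normalized value and the interest-scaled optimal strategy are governed by the unique solution of a stationary equation. At time $sT$ of a long horizon $T$, the insurer acts as if the claims followed the distribution which maximizes an explicit trade-off between cost and relative entropy, provided the maximizer is unique. This can be a wrong distribution for most of the horizon. For positive densities satisfying continuity and integrability conditions, the last limit extends, without a rate, to priors on compact parameter sets.
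\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Risk Theory, Stochastic Control, Bayesian Model, Turnpike, Certainty Equivalence}

\section{Introduction}

A catastrophe can hit both sides of an insurer's balance sheet at once. Since such events are rare, their probability is also hard to estimate. This raises the question of how an insurer should act while the claim size distribution is being learned, and of how long a dangerous scenario should influence decisions after the data have made it implausible.

B\"auerle and Leimcke \cite{BL22} proposed a model for this situation. A claim above a threshold causes a drop of the stock, the claim size distribution is one of $m$ candidates, and the insurer maximizes expected exponential utility at time $T$. Their main result \cite[Theorem 4.5]{BL22} states that the value function is $-e^{-\alpha xe^{r(T-t)}}g(t,p)$, where $p$ is the posterior and $g$ solves a Hamilton-Jacobi-Bellman (HJB) equation in the sense of Clarke's gradient. The optimal strategy is given in terms of $g$, which is not known. The comparisons with complete information in \cite[Section 5.2]{BL22} are inequalities for the investment. They presuppose stochastically ordered claims and that the optimal retention agrees with a benchmark. We do not use them.

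Common shocks to claims and stock prices are treated under complete information in \cite{CCC}. Reinsurance under partial information is studied by generalized HJB equations in \cite{LB,BL21} and by backward stochastic differential equations in \cite{BC,BCCS}. These papers characterize the solution for a fixed horizon. The closest long horizon result known to us is due to B\"auerle and Grether \cite{BG}. Using an explicit formula for a Brownian market with finitely many possible drifts above the interest rate, they show that a Bayesian power investor acts as if the drift were extreme when $T\to\infty$. Time and observation are fixed in their limit, and no rate is given. For the model of \cite{BL22} no such formula is available, and we are not aware of earlier results on its long horizon behavior.

Our first contribution, Theorem \ref{main}, strengthens \cite[Theorem 4.5]{BL22} without additional hypotheses. Let $q_j$ be proportional to $p_j\,g(t,e_j)$, where $g(t,e_j)$ is the explicit value under complete information. We call $q$ the \emph{risk-adjusted posterior}. We prove that
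\[
g(t,p)=\Phi(q)\Big(\sum_{j=1}^m p_j\,g(t,e_j)\Big)\big(1+O(e^{-c(T-t)})\big)
\]
uniformly on the closed simplex, where $\Phi$ is the unique normalized solution of a stationary equation. With the same accuracy, the optimal strategy multiplied by $\alpha e^{r(T-t)}$ is a fixed function of $q$. On this scale and for every horizon, it is within $C(1-q_j)^c$ of the complete information strategy for the $j$th distribution. Along the way, $g$ turns out to be the unique classical solution. For $r\le0$ we need only one exponential moment, which admits the exponential claims used for the numerical study in \cite{BL22}.

Our second contribution is the limit of the optimal strategy along the observed path. Suppose that $\vartheta_0$ is the true parameter. At time $sT$ the insurer asymptotically follows the complete information strategy for the maximizer of
\[
\vartheta\mapsto(1-s)\,h_\infty(f_\vartheta)-s\lambda\int f_{\vartheta_0}\log\frac{f_{\vartheta_0}}{f_\vartheta}\,dy,
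\]
whenever this maximizer is unique. Here $h_\infty(f_\vartheta)$ is the cost rate under complete information and $\lambda$ is the claim intensity. For finitely many candidates and $s>0$ the convergence is exponentially fast (Theorem \ref{path}). Under positivity and integrability conditions it also holds, without a rate, on compact parameter sets (Theorem \ref{general}). In an example with the data of \cite{BL22}, a crash is in fact impossible, and yet the insurer guards against it during more than $98\,\%$ of a sufficiently long horizon.

Several ideas are borrowed. Acting on an estimate which balances likelihood against future cost is Whittle's risk-sensitive certainty equivalence principle for linear Gaussian systems \cite{Wh}; see also \cite{JBE}. Beliefs tilted by continuation values occur in \cite{HS}, and cost-biased likelihoods, with the opposite sign, in \cite{KB}. Our upper bound uses the potential of exponentially weighted averaging \cite{CL}, and our convergence proof adapts Du's argument for monotone convex operators \cite{Du} to continuous time. What makes these tools applicable is the strict inequality in Lemma \ref{key}.

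Sections \ref{sec:model} and \ref{sec:learn} set up the model and the reduced problem. Section \ref{sec:sol} contains the main theorem and Section \ref{sec:comp} the comparison with complete information. The longer proofs are in the appendix.

\section{The Investment and Reinsurance Model}\label{sec:model}

\subsection{The claims}
Claims arrive at the jump times $(T_n)$ of a Poisson process with known intensity $\lambda>0$. Given a parameter $\vartheta$, the claim sizes $(Y_n)$ are i.i.d.\ with density $f_\vartheta$ on $(0,\infty)$. The parameter lies in a compact metric space $\Theta$ and has a prior $\pi$ with support $\Theta$. Distinct parameters give distinct distributions, and $\vartheta\mapsto f_\vartheta(y)$ is continuous for every $y$. We put $\bar f:=\max_\vartheta f_\vartheta$. With the interest rate $r\in\R$ and the risk aversion $\alpha>0$, we assume throughout that
\begin{equation}\tag{A}\label{A}
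\int_0^\infty e^{zy}\bar f(y)\,dy<\infty\quad
\begin{cases}\text{for some }z>\alpha,&\text{if }r\le0,\\ \text{for all }z>0,&\text{if }r>0.\end{cases}
\end{equation}
The case $\Theta=\{1,\dots,m\}$ is called the \emph{finite model}. It contains the setting of \cite{BL22}, since candidates with the same distribution can be merged.

\subsection{The financial market and the strategies}
The stock has drift $\mu\in\R$ and volatility $\sigma>0$ and is driven by a Brownian motion $W$. If $Y_n$ exceeds a threshold $L>0$, the stock loses the fraction $Z_n$ of its value at time $T_n$. The $Z_n$ are i.i.d.\ with law $Q$ on $(0,1)$ and moment generating function $M_Z$. The objects $W$, $(T_n)$, $(Z_n)$ and $(\vartheta,(Y_n))$ are independent. The insurer observes $W$ and the marked point process $(T_n,Y_n,Z_n)$.

An admissible strategy consists of a bounded predictable amount $\xi_t\in\R$ held in the stock and a predictable retention level $b_t\in[0,1]$. The bound on $\xi$ may depend on the strategy. The net premium rate is $(\eta-\theta)\kappa+\rho b_t$, where $\theta>\eta>0$ are the safety loadings, $\kappa>0$ and $\rho:=(1+\theta)\kappa$. Hence the surplus satisfies
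\begin{align*}
dX_t={}&\big(rX_t+(\mu-r)\xi_t+(\eta-\theta)\kappa+\rho b_t\big)dt+\sigma\xi_t\,dW_t\\
&-d\sum_{T_n\le t}\big(b_{T_n}Y_n+\xi_{T_n}Z_n\one_{\{Y_n>L\}}\big).
\end{align*}

\subsection{The optimization problem}
We denote by $V(t,x,p)$ the supremum of $\E[-e^{-\alpha X_T}]$ over admissible strategies when the insurer starts at time $t$ with capital $x$ and belief $p$. Strategies are regarded as functionals of the observed path. The law of this path given $\vartheta$ is $\PP_\vartheta$. The letters $C$ and $c$ denote positive constants, with $c\le1$, which may change from line to line. They never depend on time, horizon or belief.

\section{The Model with Learning}\label{sec:learn}

\subsection{Filtering}
Let $\cM$ be the cone of finite measures on $\Theta$ with the weak topology, and let $\cP$ be the compact subset of probability measures. In the finite model $\cM=\R^m_+$, and $\cP$ is the simplex with vertices $e_1,\dots,e_m$. We write $f(y)p$ for the measure $f_\vartheta(y)p(d\vartheta)$ and $f_p(y)$ for its mass. The posterior $p_t$ is constant between claims. At a claim of size $y$ it jumps from $p$ to $J(p,y):=f(y)p/f_p(y)$. In the observed filtration, the marked point process has intensity kernel $\lambda f_{p_{t-}}(y)\,dy\,Q(dz)$. This follows by conditioning, as in \cite[Proposition 3.1]{BL22}.

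\subsection{The reduced control problem}
Let $\tau=T-t$ be the remaining time. Put $a(\tau):=\alpha e^{r\tau}$ and $a(\infty):=\lim_{\tau\to\infty}a(\tau)$. We use the \emph{scaled control}
\[
u=(\zeta,\beta):=a(\tau)\,(\xi,b)\in U_\tau,\qquad U_\tau:=\{(\zeta,\beta)\in\R^2:0\le\beta\le a(\tau)\},
\]
where $U_\tau$ is defined for all $\tau\in[0,\infty]$. Our estimates for strategies refer to $u$. For $r\ge0$ they imply the same estimates for $(\xi,b)$.

After a shift of the starting time to $0$, let
\[
R^u_s:=\int_0^s\big((\mu-r)\zeta_v+\rho\beta_v\big)dv+\sigma\int_0^s\zeta_v\,dW_v-\sum_{T_n\le s}\big(\beta_{T_n}Y_n+\zeta_{T_n}Z_n\one_{\{Y_n>L\}}\big).
\]
Solving the surplus equation gives
\begin{equation}\label{G}
\begin{aligned}
V(t,x,p)&=-\exp\Big\{-a(\tau)x+(\theta-\eta)\kappa\int_0^\tau a(s)\,ds\Big\}\,G(\tau,p),\\
G(\tau,p)&:=\inf_u\int_\Theta\E_\vartheta\big[e^{-R^u_\tau}\big]\,p(d\vartheta).
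\end{aligned}
\end{equation}
The infimum is over bounded predictable $u$ with $u_s\in U_{\tau-s}$. Thus $G$ differs from the function $g$ of \cite{BL22} by an explicit function of time. We use \eqref{G} to define $G(\tau,p)$ for all $p\in\cM$.

\begin{lemma}\label{convex}
The function $G(\tau,\cdot)$ is increasing, concave and positively homogeneous of degree one. For $\chi,\chi'\in C(\Theta)$ and $s\in(0,1)$,
\[
G(\tau,e^{s\chi+(1-s)\chi'}p)\le G(\tau,e^{\chi}p)^s\,G(\tau,e^{\chi'}p)^{1-s}.
\]
\end{lemma}

\begin{proof}
The first three properties hold for any infimum of positive linear functionals. The admissible controls form a convex set and $u\mapsto R^u_\tau$ is linear. The inequality follows by inserting $su+(1-s)u'$, applying H\"older's inequality and minimizing over $u$ and $u'$.
\end{proof}

\section{The Solution}\label{sec:sol}

\subsection{The HJB equation}
For $A\ge1$ let $\cF_A$ be the set of measurable $\varphi$ with $0\le\varphi\le A\bar f$ and $\int\varphi\,dy\ge1/A$. For such $\varphi$ and $\tau\in[0,\infty]$ put
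\begin{align*}
k(u,y)&:=e^{\beta y}M_Z(\zeta\one_{\{y>L\}}),\\
H(u,\varphi)&:=\tfrac12\sigma^2\zeta^2-(\mu-r)\zeta-\rho\beta-\lambda+\lambda\int_0^\infty k(u,y)\varphi(y)\,dy,\\
h_\tau(\varphi)&:=\inf_{u\in U_\tau}H(u,\varphi).
\end{align*}
By H\"older's inequality, $\log k(\cdot,y)$ is convex.

\begin{lemma}\label{ham}
\textup{(a)} Fix $A\ge1$. There is a rectangle $B=[-\zeta_0,\zeta_0]\times[0,\beta_0]$, with $\beta_0=\alpha$ if $r\le0$, such that the following holds for $\varphi,\psi\in\cF_A$ and $\tau,\tau'\in[0,\infty]$. The infimum $h_\tau(\varphi)$ is attained at a unique point $u_\tau(\varphi)$, this point lies in $B$, and
\begin{equation}\label{stab}
|h_\tau(\varphi)-h_{\tau'}(\psi)|+|u_\tau(\varphi)-u_{\tau'}(\psi)|\le C\big(\|\varphi-\psi\|_{L^1}+|a(\tau)\wedge\beta_0-a(\tau')\wedge\beta_0|\big)^c.
\end{equation}
For $\psi=\varphi$ and $\tau'=\infty$ the right-hand side is at most $Ce^{-c\tau}$. If $|\varphi-\psi|\le\varepsilon\bar f$, then $|h_\tau(\varphi)-h_\tau(\psi)|\le C\varepsilon$.

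\textup{(b)} The functional $h_\tau$ is increasing. If $s\in(0,1)$ and $\varphi\psi$ is not a.e.\ zero, then
\begin{equation}\label{geo}
h_\tau(\varphi^s\psi^{1-s})\le s\,h_\tau(\varphi)+(1-s)\,h_\tau(\psi).
\end{equation}
\end{lemma}

\begin{proof}
(a) Since $\bar f$ is integrable, there is $y_0>0$ such that every $\varphi\in\cF_A$ has mass at least $1/(2A)$ on $(y_0,\infty)$. Hence, for $\beta\ge0$ and any $n>0$,
\[
\lambda\int k(u,y)\varphi(y)\,dy\ge\frac{\lambda}{2A}e^{y_0\beta-|\zeta|}\ge n(y_0\beta-|\zeta|)-C_n.
\]
With $n>\rho/y_0$ we see that $H(u,\varphi)\to\infty$ as $|u|\to\infty$, uniformly in $\varphi$. As $0\in U_\tau$ and $H(0,\varphi)\le C$, the minimization can be restricted to a rectangle $B$ as stated.

On $B$, condition \eqref{A} permits differentiation under the integral and bounds the gradient of $H(\cdot,\varphi)$ uniformly. The second derivative in a direction $d=(d_1,d_2)$ is at least
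\[
\sigma^2d_1^2+\frac{\lambda e^{-\zeta_0}}{2A}\big((y_0|d_2|-|d_1|)^+\big)^2\ge c|d|^2.
\]
So the minimizer is unique, and
\begin{equation}\label{quad}
H(u,\varphi)-h_\tau(\varphi)\ge c|u-u_\tau(\varphi)|^2,\qquad u\in U_\tau\cap B.
\end{equation}
Next, $\sup_B|H(\cdot,\varphi)-H(\cdot,\psi)|\le C\int e^{\beta_0y}|\varphi-\psi|\,dy$. This is at most $C\varepsilon$ if $|\varphi-\psi|\le\varepsilon\bar f$. In general it is at most $C\|\varphi-\psi\|_{L^1}^c$, by H\"older's inequality and \eqref{A}. The supremum bounds $|h_\tau(\varphi)-h_\tau(\psi)|$ and, by \eqref{quad}, also $c|u_\tau(\varphi)-u_\tau(\psi)|^2$.

Finally let $a(\tau)\le a(\tau')$. Using \eqref{quad} for $\tau'$ and projecting $u_{\tau'}(\varphi)$ onto $U_\tau$, we get
\[
c|u_\tau(\varphi)-u_{\tau'}(\varphi)|^2\le h_\tau(\varphi)-h_{\tau'}(\varphi)\le C\big(a(\tau')\wedge\beta_0-a(\tau)\wedge\beta_0\big).
\]
All these quantities are bounded, so \eqref{stab} follows. The exponential bound is immediate from $a(\tau)=\alpha e^{r\tau}$.

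(b) Monotonicity is clear. The convexity of $\log k$ and the inequality between geometric and arithmetic means give
\[
H\big(su+(1-s)u',\varphi^s\psi^{1-s}\big)\le sH(u,\varphi)+(1-s)H(u',\psi).
\]
Now minimize over $u$ and $u'$.
\end{proof}

Let $\cC$ be the set of functions on $\cM$ which are positively homogeneous of degree one, and continuous and strictly positive on $\cP$. For $\Psi\in\cC$ and $p\ne0$ define the function $\Gamma\Psi(p)$ by
\[
\Gamma\Psi(p)(y):=\frac{\Psi(f(y)p)}{\Psi(p)},\qquad y>0.
\]
For $p\in\cP$ it equals $f_p(y)\Psi(J(p,y))/\Psi(p)$, read as $0$ where $f_p(y)=0$. Hence it belongs to $\cF_A$ with $A=\max_\cP\Psi/\min_\cP\Psi$. We call $F(\tau,p)$ \emph{regular} if $F(\tau,\cdot)\in\cC$ for all $\tau$ and if $F$ and $\partial_\tau F$ are continuous on $[0,\infty)\times\cP$. The HJB equation of \cite{BL22}, with an ordinary time derivative, now reads
\begin{equation}\label{HJB}
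\partial_\tau\log F(\tau,p)=h_\tau\big(\Gamma F(\tau,p)\big).
\end{equation}

\subsection{Existence and verification}
The following preparatory result rests on the classical idea of treating the HJB equation of a jump process as an ordinary differential equation in a function space, see \cite{Pl}.

\begin{theorem}\label{classical}
The function $G$ is the unique regular solution of \eqref{HJB} with $G(0,p)=p(\Theta)$. Put $u^\star(\tau,p):=u_\tau(\Gamma G(\tau,p))$. The strategy
\[
(\xi^\star_t,b^\star_t)=u^\star(T-t,p_{t-})/a(T-t)
\]
is optimal, and it is the only optimal strategy up to $dt\otimes d\PP$-null sets.
\end{theorem}

If $p$ is the point mass at $\vartheta$, then $\Gamma G(\tau,p)=f_\vartheta$. So under complete information the optimal control is $u_\tau(f_\vartheta)$ and the value is
\[
G_\vartheta(\tau):=\exp\int_0^\tau h_s(f_\vartheta)\,ds.
\]
Both are obtained from convex minimization problems in two variables. By Lemma \ref{ham},
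\begin{equation}\label{rate}
|\log G_\vartheta(\tau)-\tau h_\infty(f_\vartheta)|\le C\qquad\text{for all }\vartheta\text{ and }\tau.
\end{equation}
We define the \emph{risk-adjusted posterior} $q(\tau,p)\in\cP$ by
\[
\Lambda(\tau,p):=\int G_\vartheta(\tau)\,p(d\vartheta),\qquad q(\tau,p)(d\vartheta):=\frac{G_\vartheta(\tau)\,p(d\vartheta)}{\Lambda(\tau,p)}.
\]
It is immediate from \eqref{G} that $G\ge\Lambda$.

\subsection{The stationary solution}
In the finite model we write $h^j:=h_\infty(f_j)$ and
\[
E_s:=\operatorname{diag}(e^{sh^1},\dots,e^{sh^m}),\qquad \Sigma_\gamma(q):=\Big(\sum_{j=1}^mq_j^\gamma\Big)^{1/\gamma},\quad 0<\gamma\le1.
\]
This is our main result.

\begin{theorem}\label{main}
Consider the finite model under \eqref{A}.
\begin{enumerate}
\item[(a)] There is exactly one $\Phi\in\cC$ with $\Phi(e_1)=\dots=\Phi(e_m)=1$ and
\begin{equation}\label{stat}
\frac{d}{ds}\Big|_{s=0}\log\Phi(E_sq)=h_\infty\big(\Gamma\Phi(q)\big),\qquad q\in\cP.
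\end{equation}
It is concave and satisfies $\Sigma_1\le\Phi\le\Sigma_\gamma$ for some $\gamma\in(0,1)$.
\item[(b)] Put $\bar u(q):=u_\infty(\Gamma\Phi(q))$. There are $C,c>0$ such that for all $\tau\ge0$ and $p\in\cP$, with $q=q(\tau,p)$,
\[
\Big|\log\frac{G(\tau,p)}{\Lambda(\tau,p)\,\Phi(q)}\Big|+\big|u^\star(\tau,p)-\bar u(q)\big|\le Ce^{-c\tau}.
\]
\item[(c)] There are $C,c>0$ such that for all $\tau\ge0$, $p\in\cP$ and $j$, with $q=q(\tau,p)$,
\[
\big|u^\star(\tau,p)-u_\tau(f_j)\big|\le C(1-q_j)^c.
\]
\end{enumerate}
\end{theorem}

The distributions need not be ordered or mutually absolutely continuous. The investment may have either sign, and the constraint on the retention may be active.

The passage from $p$ to $q$ cannot be avoided. Suppose that $h^j>h^l$ for all $l\neq j$ and that $u_\infty(f_i)\ne u_\infty(f_j)$ for some $i$. By (c), the continuous functions $u^\star(\tau,\cdot)$ converge to $u_\infty(f_j)$ in the interior of $\cP$ and to $u_\infty(f_i)$ at $e_i$. So they have no uniform limit as functions of $p$.

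\section{Comparison results}\label{sec:comp}

We fix a true parameter $\vartheta_0$ and use the same observations for all horizons. The filter starts at $\pi$. We write $u^\star_t:=u^\star(T-t,p_{t-})$ and $q_t:=q(T-t,p_{t-})$, and we put
\[
D(\vartheta):=\int f_{\vartheta_0}\log\frac{f_{\vartheta_0}}{f_\vartheta}\,dy\in[0,\infty],\qquad I_s(\vartheta):=(1-s)h_\infty(f_\vartheta)-s\lambda D(\vartheta).
\]

\subsection{Case of finitely many distributions}

\begin{theorem}\label{path}
Consider the finite model under \eqref{A}, with true parameter $i$.
\begin{enumerate}
\item[(a)] Let $K\subset(0,1]$ be compact and such that $I_s$ has a unique maximizer $j(s)$ for every $s\in K$. There is $c>0$ such that $\PP_i$-a.s., for all sufficiently large $T$,
\[
\sup_{s\in K}\big|u^\star_{sT}-u_{(1-s)T}(f_{j(s)})\big|\le e^{-cT}.
\]
\item[(b)] Let $\hat\jmath_t$ be the smallest maximizer of $j\mapsto p_{t-}(j)G_j(T-t)$. If the numbers $h^j+\lambda D(j)$ are finite and pairwise distinct, then
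\[
\sup_{T>0}\ \E_i\int_0^T\big|u^\star_t-u_{T-t}(f_{\hat\jmath_t})\big|\,dt<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under $\PP_i$ we have $p_t(i)>0$, and $\log(f_j/f_i)(Y_1)$ has an integrable positive part. By the law of large numbers, $t^{-1}\log(p_{t-}(j)/p_{t-}(i))\to-\lambda D(j)$ a.s. Together with \eqref{rate} this gives
\[
\frac1T\log\frac{p_{sT-}(j)\,G_j((1-s)T)}{p_{sT-}(i)}\to I_s(j)
\]
uniformly in $s\in K$, where the limit $-\infty$ is allowed. On $K$ the gap between the two largest values of $I_s$ is bounded away from zero. Hence $1-q_{sT}(j(s))\le e^{-cT}$ on $K$ for large $T$, and Theorem \ref{main}(c) applies.

(b) We have $1-\max_jq_j\le\sum_{j<l}e^{-|\log(q_j/q_l)|}$. By \eqref{rate}, for a.e.\ $t$ the quantity $\log(q_t(j)/q_t(l))$ differs by at most a constant from $\log(\pi_j/\pi_l)+(h^j-h^l)T+\Upsilon_t$, where
\[
\Upsilon_t:=\sum_{T_n\le t}\log\frac{f_j(Y_n)}{f_l(Y_n)}-(h^j-h^l)t.
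\]
This L\'evy process has mean rate $h^l+\lambda D(l)-h^j-\lambda D(j)\ne0$, so $|\Upsilon_t|\to\infty$ a.s. Such a process spends finite expected time in $[-1,1]$, see \cite[Theorem 35.4]{Sato}. By the strong Markov property, the same number bounds the expected time spent in any interval of length one. Therefore $\sup_{z\in\R}\E_i\int_0^\infty e^{-c|z+\Upsilon_t|}dt<\infty$. The assertion follows from Theorem \ref{main}(c).
\end{proof}

Part (b) shows that an explicit switching rule reproduces the optimal strategy with bounded total error. To interpret part (a), put
\begin{equation}\label{si}
s_i:=\max_{j:\,h^j>h^i}\frac{h^j-h^i}{h^j-h^i+\lambda D(j)}\in[0,1),\qquad\max\emptyset:=0.
\end{equation}
The true parameter is the unique maximizer of $I_s$ for $s>s_i$, and it is not a maximizer for $0<s<s_i$. The number $s_i$ does not depend on the prior. In contrast, the benchmark $u_{T-t}(f_{p_{t-}})$ of \cite[Theorem 5.4]{BL22} approaches $u_{T-t}(f_i)$ at $t=sT$ for every $s>0$, because $p_t\to e_i$.

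\subsection{Case of a general prior}
Put $\omega(\tau):=\sup_{p\in\cP}\log(G(\tau,p)/\Lambda(\tau,p))\ge0$.

\begin{theorem}\label{general}
Let $\Theta$ be compact, let \eqref{A} hold, and let all densities be strictly positive.
\begin{enumerate}
\item[(a)] We have $\omega(\tau)/\tau\to0$ as $\tau\to\infty$. For all $\tau\geq 0$, $p\in\cP$, $y>0$ and real $n\ge1$, with $q=q(\tau,p)$,
\[
\Big(e^{\omega(\tau)}\!\int f_\vartheta(y)^{-n}q(d\vartheta)\Big)^{-1/n}\le\Gamma G(\tau,p)(y)\le\Big(e^{\omega(\tau)}\!\int f_\vartheta(y)^{n}q(d\vartheta)\Big)^{1/n}.
\]
\item[(b)] Suppose that $\int f_{\vartheta_0}\max_\vartheta|\log(f_\vartheta/f_{\vartheta_0})|\,dy<\infty$. Then $\PP_{\vartheta_0}$-a.s., for every $s\in[0,1]$ such that $I_s$ has a unique maximizer $\vartheta(s)$,
\[
\lim_{T\to\infty}\big|u^\star_{sT}-u_{(1-s)T}(f_{\vartheta(s)})\big|=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
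(a) Let $\varepsilon\in(0,1)$. By dominated convergence and compactness, $\Theta$ has a finite partition into nonempty Borel sets $\Theta_j$ with $\int\sup_{\vartheta\in\Theta_j}f_\vartheta\,dy\le1+\varepsilon$. Let $\tilde f_j$ be this supremum, normalized to a density. For $\vartheta\in\Theta_j$,
\[
f_\vartheta\le(1+\varepsilon)\tilde f_j\le2\bar f,\qquad\|(1+\varepsilon)\tilde f_j-f_\vartheta\|_{L^1}=\varepsilon.
\]
Merge cells for which the $\tilde f_j$ agree a.e. Let $\tilde G$ be the value in the finite model with densities $\tilde f_j$ and intensity $(1+\varepsilon)\lambda$. Its complete information cost rates are $h_s((1+\varepsilon)\tilde f_j)-\varepsilon\lambda$. For $\vartheta\in\Theta_j$, the density of $\PP_\vartheta$ on $[0,\tau]$ with respect to the $j$th law of this model is
\[
e^{\varepsilon\lambda\tau}\prod_{T_n\le\tau}\frac{f_\vartheta(Y_n)}{(1+\varepsilon)\tilde f_j(Y_n)}\le e^{\varepsilon\lambda\tau}.
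\]
Hence Theorem \ref{main}(b) and \eqref{stab} with $A=2$ give
\begin{align*}
G(\tau,p)&\le e^{\varepsilon\lambda\tau}\tilde G\big(\tau,(p(\Theta_j))_j\big)\\
&\le C_\varepsilon\sum_jp(\Theta_j)\exp\int_0^\tau h_s\big((1+\varepsilon)\tilde f_j\big)ds\le C_\varepsilon e^{C\varepsilon^c\tau}\Lambda(\tau,p),
\end{align*}
where $C$ and $c$ do not depend on $\varepsilon$. Thus $\omega(\tau)=o(\tau)$.

Now fix $y$ and put $\chi(\vartheta):=\log f_\vartheta(y)$. By Lemma \ref{convex}, the function $\ell(v):=\log G(\tau,e^{v\chi}p)-\log G(\tau,p)$ is convex on $\R$. As $\ell(0)=0$, we get $-\ell(-n)/n\le\ell(1)\le\ell(n)/n$. Moreover $\ell(1)=\log\Gamma G(\tau,p)(y)$, and $\Lambda\le G\le e^{\omega}\Lambda$ implies $\ell(\pm n)\le\omega(\tau)+\log\int e^{\pm n\chi}dq$. This proves (a).

(b) The functions $\vartheta\mapsto\log(f_\vartheta/f_{\vartheta_0})(Y_n)$ are i.i.d.\ in the separable Banach space $C(\Theta)$ and have integrable norm. Their averages therefore converge a.s.\ in $C(\Theta)$ to their mean $-D$, see \cite[Corollary 7.10]{LT}. Fix a path on which this holds and $T_n/n\to1/\lambda$. By \eqref{rate}, $q_{sT}$ is proportional to $e^{T(I_s+o(1))}\pi$, with $o(1)$ uniform on $\Theta$. Since $I_s$ is continuous and $\pi$ has full support, for each $\varepsilon>0$,
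\[
\frac1{\varepsilon T}\log\int e^{\pm\varepsilon T\chi}\,dq_{sT}\to\frac{\max(I_s\pm\varepsilon\chi)-\max I_s}{\varepsilon}.
\]
The right-hand side lies between $\pm\chi(\vartheta(s))$ and the value of $\pm\chi$ at a maximizer of $I_s\pm\varepsilon\chi$. These maximizers tend to $\vartheta(s)$ as $\varepsilon\downarrow0$. So (a) with $n=\varepsilon T$ yields $\Gamma G((1-s)T,p_{sT-})(y)\to f_{\vartheta(s)}(y)$ for every $y$. By monotonicity and homogeneity, $\Gamma G\le\bar f$. Hence the convergence holds in $L^1$, and \eqref{stab} with $A=2$ completes the proof.
\end{proof}

The case $s=0$ is the counterpart of the result in \cite{BG}. Suppose next that $\Theta$ is an interval with interior point $\vartheta_0$, that $D$ is differentiable at $\vartheta_0$, and that $\vartheta\mapsto h_\infty(f_\vartheta)$ has a nonzero derivative there. Since $D'(\vartheta_0)=0$, the true parameter then maximizes $I_s$ for no $s<1$.

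\subsection{A numerical example}
We take the data of \cite[Section 5.3]{BL22}: $r=0$, $\mu=0.3$, $\sigma=0.4$, $\lambda=10$, $\alpha=0.05$, $\rho=350$, $L=100$ and uniform $Z_n$. Let $f_2(y)=0.1e^{-0.1y}$ be the claim density used there. Put $\varepsilon:=e^{-10}$ and let the true density be $f_1=f_2\one_{(0,L]}/(1-\varepsilon)$. Under $f_1$ the stock never crashes, and the optimal investment under complete information is $\mu/(\alpha\sigma^2)=37.5$. For $f_2$, the value reported in \cite{BL22} is $25.19$.

Write $u=(\zeta,\beta)=u_\infty(f_2)$. For $\zeta\le0$ we would have $\partial_\zeta H\le-0.3+10e^{-5}<0$, and for $\zeta\ge\mu/\sigma^2$ we would have $\partial_\zeta H>0$. So $0<\zeta<1.875$ and $1<M_Z(\zeta)<7$. For $\beta\le0.04$ we would have
\[
\partial_\beta H\le-350+10\Big(\int_0^\infty ye^{0.04y}f_2\,dy+6\int_L^\infty ye^{0.04y}f_2\,dy\Big)<-350+10(28+3)<0.
\]
So $\beta>0.04$. Consequently,
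\[
h^2-h^1\ge H(u,f_2)-H(u,f_1)\ge\lambda\,\frac{0.1}{0.1-\beta}\Big(\varepsilon e^{100\beta}-\frac{\varepsilon}{1-\varepsilon}\Big)>89\lambda\varepsilon.
\]
Since $D(2)=-\log(1-\varepsilon)<1.001\varepsilon$, formula \eqref{si} gives $s_1>0.98$. Thus, for every $s\in(0,0.98]$ and every prior which charges both densities, $\xi^\star_{sT}$ converges $\PP_1$-a.s.\ to the reduced investment belonging to $f_2$. This happens although the posterior probability of $f_2$ tends to zero exponentially fast.

\section{Appendix}

\subsection{Auxiliary Results}
Besides \eqref{HJB} we use the \emph{autonomous equation}, in which $h_\tau$ is replaced by $h_\infty$. A regular function is a supersolution of either equation if it satisfies it with $\ge$, and a subsolution if it satisfies it with $\le$.

\begin{lemma}\label{comp}
The following holds for \eqref{HJB} and for the autonomous equation.
\begin{enumerate}
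\item[(a)] If $F_1$ is a subsolution, $F_2$ is a supersolution and $F_1(0,\cdot)\le F_2(0,\cdot)$, then $F_1\le F_2$.
\item[(b)] For every $\Psi\in\cC$ there is a unique regular solution with initial value $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varepsilon>0$ and suppose that $\psi:=\log(F_1/F_2)-\varepsilon(1+\tau)$ vanishes somewhere. Since $\cP$ is compact, there is a first such time $\tau>0$, with a corresponding point $p$. Then $\partial_\tau\psi(\tau,p)\ge0$. On the other hand, $p$ maximizes $F_1(\tau,\cdot)/F_2(\tau,\cdot)$, so $\Gamma F_1(\tau,p)\le\Gamma F_2(\tau,p)$. Monotonicity of $h$ gives $\partial_\tau\psi(\tau,p)\le-\varepsilon$, a contradiction. Let $\varepsilon\downarrow0$. The same proof works on bounded time intervals.

(b) Identify $v\in C(\cP)$ with the homogeneous extension of $e^v$. For fixed $y$ the map $p\mapsto\Gamma e^v(p)(y)$ is continuous. By dominated convergence, $p\mapsto\Gamma e^v(p)$ is continuous in $L^1$. For $v,v'$ in a bounded subset of $C(\cP)$, these functions lie in a common set $\cF_A$ and satisfy $|\Gamma e^v(p)-\Gamma e^{v'}(p)|\le C\|v-v'\|_\infty\bar f$. By Lemma \ref{ham}, the map $(\tau,v)\mapsto h_\tau(\Gamma e^v(\cdot))$ is continuous with values in $C(\cP)$, and Lipschitz in $v$ on bounded sets, uniformly in $\tau\in[0,\infty]$. The Picard-Lindel\"of theorem gives a local solution. Since $h_\tau(f_p)$ is bounded on $[0,\infty]\times\cP$, part (a) confines this solution between $e^{-C(1+\tau)}p(\Theta)$ and $e^{C(1+\tau)}p(\Theta)$. So it exists for all times. Uniqueness follows from (a).
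\end{proof}

The next lemma is the central estimate. It uses that the claim intensity is the same for all candidates, so that no candidate jump measure is an exponential tilt of another.

\begin{lemma}\label{key}
In the finite model there are $\gamma_0\in(0,1/4]$ and $\delta>0$ with the following property. For $\gamma\in(0,\gamma_0]$, $\tau\in[0,\infty]$ and $q\in\R^m_+\setminus\{0\}$, with $w_j:=q_j^\gamma/\sum_lq_l^\gamma$,
\[
h_\tau\big(\Gamma\Sigma_\gamma(q)\big)\le\sum_{j=1}^mw_jh_\tau(f_j)-\delta\gamma\log\frac{\Sigma_\gamma(q)}{\Sigma_1(q)}.
\]
\end{lemma}

\begin{proof}
We may assume $m\ge2$. Let $B$ be the rectangle of Lemma \ref{ham} for $A=1$. For $j\ne l$ and $u,u'\in B$ put
\[
d_{jl}(u,u'):=\tfrac12\sigma^2(\zeta-\zeta')^2+\lambda\int\Big(\sqrt{k(u,y)f_j(y)}-\sqrt{k(u',y)f_l(y)}\Big)^2dy.
\]
This function is continuous. If it vanishes, then $\zeta=\zeta'$ and $f_l(y)=e^{(\beta-\beta')y}f_j(y)$ a.e. Both $f_j$ and $f_l$ are probability densities on $(0,\infty)$. This forces $\beta=\beta'$ and hence $f_j=f_l$ a.e., which is excluded. By compactness there is $d>0$ with $d_{jl}\ge d$ on $B\times B$ for all $j\ne l$.

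Fix $\tau$, $q$ and $\gamma\le1/4$, and put
\begin{gather*}
u^j:=u_\tau(f_j),\qquad\tilde u:=\sum_jw_ju^j\in U_\tau\cap B,\qquad\nu_j:=k(u^j,\cdot)f_j,\\
v:=\sum_{j<l}w_jw_l,\qquad\varphi:=\Gamma\Sigma_\gamma(q)=\Big(\sum_jw_jf_j^\gamma\Big)^{1/\gamma}.
\end{gather*}
We apply the identity
\begin{equation}\label{var}
\sum_jw_jx_j^2-\Big(\sum_jw_jx_j\Big)^2=\sum_{j<l}w_jw_l(x_j-x_l)^2
\end{equation}
to the first coordinates of the $u^j$ and to the $\sqrt{\nu_j}$. This gives
\begin{equation}\label{split}
H(\tilde u,\varphi)-\sum_jw_jh_\tau(f_j)=-\sum_{j<l}w_jw_l\,d_{jl}(u^j,u^l)+\lambda\int\Xi\,dy\le-dv+\lambda\int\Xi\,dy,
\end{equation}
where $\Xi:=k(\tilde u,\cdot)\varphi-(\sum_jw_j\sqrt{\nu_j})^2$. We bound $\Xi$ in two ways. The constants do not depend on $\gamma$.

\emph{Large claims.} Since $\varphi\le\sum_jw_jf_j$ and $\sum_jw_j|\tilde u-u^j|\le Cv$, identity \eqref{var} yields
\begin{align*}
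\Xi(y)&\le\sum_jw_jf_j(y)\big(k(\tilde u,y)-k(u^j,y)\big)+\sum_{j<l}w_jw_l\big(\sqrt{\nu_j(y)}-\sqrt{\nu_l(y)}\big)^2\\
&\le Cv(1+y)e^{\beta_0y}\bar f(y).
\end{align*}
By \eqref{A} we can fix $y_1$, independently of $\tau$, $q$ and $\gamma$, such that $\lambda\int_{y_1}^\infty\Xi\,dy\le dv/4$.

\emph{Claims $y\le y_1$.} The numbers $\ell_j:=\log k(u^j,y)$ satisfy $|\ell_j|\le\zeta_0+\beta_0y_1$. By convexity, $\log k(\tilde u,y)\le\tilde\ell:=\sum_jw_j\ell_j$. Define $\gamma'$ by $1/\gamma=2+1/\gamma'$, so that $0<\gamma'\le2\gamma$. H\"older's inequality gives
\[
k(\tilde u,y)\varphi\le\Big(\sum_jw_j\big(\nu_je^{\tilde\ell-\ell_j}\big)^\gamma\Big)^{1/\gamma}\le\Big(\sum_jw_j\sqrt{\nu_j}\Big)^2\Big(\sum_jw_je^{\gamma'(\tilde\ell-\ell_j)}\Big)^{1/\gamma'}.
\]
In the Taylor expansion of the last sum the linear term vanishes. By \eqref{var}, this sum is at most $1+C\gamma'^2v$. The last factor is therefore at most $e^{C\gamma'v}\le1+C\gamma v$. Hence $\Xi\le C\gamma v\bar f$ on $(0,y_1]$. We choose $\gamma_0$ so small that $\lambda\int_0^{y_1}\Xi\,dy\le dv/4$ for all $\gamma\le\gamma_0$.

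Now \eqref{split} is at most $-dv/2$. Let $w^*:=\max_jw_j$. Then $1/m\le w^*\le(\Sigma_1(q)/\Sigma_\gamma(q))^\gamma$, and so
\[
2v=1-\sum_jw_j^2\ge1-w^*\ge\frac1m\log\frac1{w^*}\ge\frac\gamma m\log\frac{\Sigma_\gamma(q)}{\Sigma_1(q)}.
\]
As $h_\tau(\varphi)\le H(\tilde u,\varphi)$, the lemma follows with $\delta=d/(4m)$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{classical}]
Let $F$ be the solution of \eqref{HJB} with $F(0,p)=p(\Theta)$ from Lemma \ref{comp}. Fix $\tau$, an initial belief $p\in\cP$ and an admissible control $u$. Put $M_s:=e^{-R^u_s}F(\tau-s,p_s)$ and $\varphi_s:=\Gamma F(\tau-s,p_{s-})$. The filter is piecewise constant, so It\^o's formula requires no derivative in $p$. After compensation of the jumps it gives
\[
dM_s=M_{s-}\big(H(u_s,\varphi_s)-h_{\tau-s}(\varphi_s)\big)ds+d\tilde M_s
\]
with a local martingale $\tilde M$. The term in brackets is nonnegative and, by \eqref{A}, bounded. With $\bar a:=\max_{[0,\tau]}a$ and a constant $C'\ge1$ depending on $\tau$ and $u$,
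\[
\sup_{s\le\tau}M_s\le C'\,\sup_{s\le\tau}e^{-\sigma\int_0^s\zeta_v\,dW_v}\prod_{T_n\le\tau}C'e^{\bar aY_n}.
\]
The supremum on the right has all moments by Doob's inequality, since $\zeta$ is bounded. The product has a moment of some order greater than one by \eqref{A}. So $\sup_sM_s$ is integrable, and $\tilde M$ is a martingale. Consequently,
\[
\E\big[e^{-R^u_\tau}\big]=F(\tau,p)+\E\int_0^\tau M_{s-}\big(H(u_s,\varphi_s)-h_{\tau-s}(\varphi_s)\big)ds\ge F(\tau,p).
\]
Equality holds if and only if $u_s=u_{\tau-s}(\varphi_s)$ almost everywhere. By Lemma \ref{ham} this control is a bounded continuous function of $(s,p_{s-})$, hence admissible. Therefore $F=G$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\gamma\in(0,\gamma_0]$ and let $\mathcal I:=\{\Psi\in\cC:\Sigma_1\le\Psi\le\Sigma_\gamma\}$. With $A:=m^{1/\gamma}$ we have $\Sigma_\gamma\le A\Sigma_1$. Hence $\Gamma\Psi(q)\in\cF_A$ for all $\Psi\in\mathcal I$ and $q\neq0$. The set $\mathcal I$ is complete for the metric $\Delta(\Psi,\Psi'):=\max_\cP|\log(\Psi/\Psi')|$. Multiplication by $f(y)$ commutes with diagonal matrices. So both equations are invariant under multiplication of $p$ by a fixed positive diagonal matrix. They are also invariant under multiplication of the solution by a positive constant.

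\emph{Step 1: Bounds for all horizons, and part (c).} Put
\[
\Phi_\tau(q):=G\big(\tau,(q_j/G_j(\tau))_j\big).
\]
For $q=q(\tau,p)$ we have
\begin{equation}\label{frame}
G(\tau,p)=\Lambda(\tau,p)\,\Phi_\tau(q),\qquad\Gamma G(\tau,p)=\Gamma\Phi_\tau(q).
\end{equation}
The function $\Sigma_\gamma((p_jG_j(\tau))_j)$ is regular. Its logarithmic time derivative is $\sum_jw_jh_\tau(f_j)$, with $w_j$ proportional to $(p_jG_j(\tau))^\gamma$. By Lemma \ref{key} it is a supersolution of \eqref{HJB}, and by Lemma \ref{comp} it dominates $G$. Together with $G\ge\Lambda$ this shows that $\Phi_\tau\in\mathcal I$ for all $\tau$.

Let $q\in\cP$ and $\varepsilon:=1-q_j$. Since $x\mapsto x^{1/\gamma}$ is Lipschitz on $[0,1+m]$, we obtain $1\le\Phi_\tau(q)\le1+C\varepsilon^\gamma$ and
\[
(1-\varepsilon)f_j(y)\le\Phi_\tau(f(y)q)\le\big(f_j(y)^\gamma+m\varepsilon^\gamma\bar f(y)^\gamma\big)^{1/\gamma}\le f_j(y)+C\varepsilon^\gamma\bar f(y).
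\]
Thus $|\Gamma\Phi_\tau(q)-f_j|\le C\varepsilon^\gamma\bar f$. Now (c) follows from \eqref{frame} and \eqref{stab}.

\emph{Step 2: Contraction for the autonomous equation.} For $\Psi\in\cC$ let $F^\Psi$ be the solution of the autonomous equation with initial value $\Psi$, and put
\[
S_s\Psi(q):=F^\Psi(s,E_{-s}q).
\]
Invariance and uniqueness give $F^{S_s\Psi}(t,p)=F^\Psi(s+t,E_{-s}p)$, so $(S_s)$ is a semigroup. By Lemma \ref{comp}, each $S_s$ is order preserving. It commutes with multiplication by positive constants and is therefore nonexpansive for $\Delta$.

Let $\underline F(s,p):=\Sigma_1(E_sp)$ and $\overline F(s,p):=\Sigma_\gamma(E_sp)$. Since $H$ is affine in $\varphi$, we have $\sum_jq_jh^j\le h_\infty(\sum_jq_jf_j)$ for $q\in\cP$. So $\underline F$ is a subsolution. Lemma \ref{key} states that
\begin{equation}\label{strict}
\partial_s\log\overline F\ge h_\infty(\Gamma\overline F)+\delta\gamma\log(\overline F/\underline F).
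\end{equation}
In particular $\overline F$ is a supersolution, and $S_s\mathcal I\subset\mathcal I$.

Put $F:=F^{\Sigma_1}$, so that $\underline F\le F\le\overline F$. Let $\varepsilon_s:=e^{-\delta\gamma s}$ and $\hat F:=F^{1-\varepsilon_s}\,\overline F{}^{\,\varepsilon_s}$. Using \eqref{strict}, $F\ge\underline F$ and \eqref{geo}, we find
\begin{align*}
\partial_s\log\hat F&=(1-\varepsilon_s)h_\infty(\Gamma F)+\varepsilon_s\big(\partial_s\log\overline F-\delta\gamma\log(\overline F/F)\big)\\
&\ge(1-\varepsilon_s)h_\infty(\Gamma F)+\varepsilon_sh_\infty(\Gamma\overline F)\\
&\ge h_\infty\big((\Gamma F)^{1-\varepsilon_s}(\Gamma\overline F)^{\varepsilon_s}\big)=h_\infty(\Gamma\hat F).
\end{align*}
So $\hat F$ is a supersolution with initial value $\Sigma_\gamma$. For every $\Psi\in\mathcal I$ it follows that $F\le F^\Psi\le\hat F\le A^{\varepsilon_s}F$. Hence $S_s\mathcal I$ has diameter at most $\varepsilon_s\log A$. These sets decrease in $s$, so their closures have exactly one common point $\Phi\in\mathcal I$, and
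\begin{equation}\label{contr}
\Delta(S_s\Psi,\Phi)\le e^{-\delta\gamma s}\log A,\qquad\Psi\in\mathcal I.
\end{equation}
The function $\Phi=\lim_{s\to\infty}S_s\Sigma_1$ does not depend on $\gamma$. By continuity of $S_s$ we have $S_s\Phi=\Phi$, that is, $F^\Phi(s,p)=\Phi(E_sp)$. Evaluating the autonomous equation at $s=1$ and $p=E_{-1}q$ gives \eqref{stat}. Finally, $\Phi\in\mathcal I$ implies $\Phi(e_j)=1$.

\emph{Step 3: Uniqueness.} Let $\Psi\in\cC$ solve \eqref{stat} with $\Psi(e_j)=1$ for all $j$. The right-hand side of \eqref{stat} is continuous in $q$. So $\Psi(E_sp)$ is a regular solution of the autonomous equation, and $S_s\Psi=\Psi$.

Let $\varepsilon>0$. On a neighborhood of the vertices of $\cP$ we have $|\log\Psi|\le\varepsilon$. Outside this neighborhood at least two coordinates are bounded away from zero, so there $\Sigma_{\gamma_1}\to\infty$ uniformly as $\gamma_1\downarrow0$. Hence, for some $\gamma_1\le\gamma_0$,
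\[
\Psi\le e^\varepsilon\Sigma_{\gamma_1},\qquad\Sigma_1\le\big(e^\varepsilon\,\Psi\,\Sigma_{\gamma_1}\big)^{1/2}.
\]
By \eqref{geo}, the geometric mean of two solutions is a supersolution. Lemma \ref{comp} therefore gives
\[
\Psi\le e^\varepsilon S_s\Sigma_{\gamma_1},\qquad S_s\Sigma_1\le\big(e^\varepsilon\,\Psi\,S_s\Sigma_{\gamma_1}\big)^{1/2}.
\]
By Step 2, applied with $\gamma_1$, both $S_s\Sigma_1$ and $S_s\Sigma_{\gamma_1}$ tend to $\Phi$. Thus $e^{-\varepsilon}\Phi\le\Psi\le e^\varepsilon\Phi$ for every $\varepsilon>0$, and $\Psi=\Phi$.

\emph{Step 4: Part (b).} Fix $\tau_0\ge0$ and put $\tilde F(s,p):=G(\tau_0+s,(p_j/G_j(\tau_0))_j)$. Then $\tilde F(0,\cdot)=\Phi_{\tau_0}$, and $\Gamma\tilde F$ takes values in $\cF_A$ by Step 1. By Lemma \ref{ham},
\[
|\partial_s\log\tilde F-h_\infty(\Gamma\tilde F)|\le Ce^{-c(\tau_0+s)}.
\]
So the two functions $\tilde F\exp(\pm C\int_0^se^{-c(\tau_0+v)}dv)$ are a supersolution and a subsolution of the autonomous equation. This gives
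\[
\Delta\big(\tilde F(s,E_{-s}\,\cdot),S_s\Phi_{\tau_0}\big)\le Ce^{-c\tau_0}.
\]
Moreover $\tilde F(s,E_{-s}q)=\Phi_{\tau_0+s}((e^{x_j}q_j)_j)$, where
\[
x_j:=\int_{\tau_0}^{\tau_0+s}\big(h_v(f_j)-h^j\big)dv,\qquad|x_j|\le Ce^{-c\tau_0}.
\]
Since $\Phi_{\tau_0+s}$ is increasing and homogeneous, we conclude that $\Delta(\Phi_{\tau_0+s},S_s\Phi_{\tau_0})\le Ce^{-c\tau_0}$. Taking $s=\tau_0=\tau/2$ and using \eqref{contr}, we obtain
\[
\Delta(\Phi_\tau,\Phi)\le Ce^{-c\tau}.
\]
By \eqref{frame}, this is the estimate for the value. It also yields $|\Gamma\Phi_\tau(q)-\Gamma\Phi(q)|\le Ce^{-c\tau}\bar f$, so \eqref{stab} gives the estimate for the strategy. Finally, each $\Phi_\tau$ is concave by Lemma \ref{convex}, and hence so is $\Phi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} N. B\"auerle and S. Grether. Extremal behavior of long-term investors with power utility. International Journal of Theoretical and Applied Finance 20(5), 2017. arXiv:1703.04423.

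\bibitem{BL21} N. B\"auerle and G. Leimcke. Robust optimal investment and reinsurance problems with learning. Scandinavian Actuarial Journal 2021(2), 82--109, 2021.

\bibitem{BL22} N. B\"auerle and G. Leimcke. Bayesian optimal investment and reinsurance with dependent financial and insurance risks. Statistics \& Risk Modeling 39(1--2), 23--47, 2022. Numbering refers to arXiv:2103.05777, March 2021.

\bibitem{BCCS} M. Brachetta, G. Callegaro, C. Ceci and C. Sgarra. Optimal reinsurance via BSDEs in a partially observable model with jump clusters. arXiv:2207.05489, 2022.

\bibitem{BC} M. Brachetta and C. Ceci. A BSDE-based approach for the optimal reinsurance problem under partial information. Insurance: Mathematics and Economics 95, 1--16, 2020.

\bibitem{CCC} C. Ceci, K. Colaneri and A. Cretarola. Optimal reinsurance and investment under common shock dependence between financial and actuarial markets. Insurance: Mathematics and Economics 105, 252--278, 2022.

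\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. Prediction, learning, and games. Cambridge University Press, 2006.

\bibitem{Du} Y. Du. Fixed points of increasing operators in ordered Banach spaces and applications. Applicable Analysis 38, 1--20, 1990.

\bibitem{HS} L.P. Hansen and T.J. Sargent. Fragile beliefs and the price of uncertainty. Quantitative Economics 1(1), 129--162, 2010.

\bibitem{JBE} M.R. James, J.S. Baras and R.J. Elliott. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. IEEE Transactions on Automatic Control 39(4), 780--792, 1994.

\bibitem{KB} P.R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. IEEE Transactions on Automatic Control 27(1), 137--146, 1982.

\bibitem{LT} M. Ledoux and M. Talagrand. Probability in Banach spaces. Springer, Berlin, 1991.

\bibitem{LB} Z. Liang and E. Bayraktar. Optimal reinsurance and investment with unobservable claim size and intensity. Insurance: Mathematics and Economics 55, 156--166, 2014.

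\bibitem{Pl} S.R. Pliska. Controlled jump processes. Stochastic Processes and their Applications 3, 259--282, 1975.

\bibitem{Sato} K. Sato. L\'evy processes and infinitely divisible distributions. Cambridge University Press, 1999.

\bibitem{Wh} P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. Advances in Applied Probability 13(4), 764--777, 1981.

\end{thebibliography}
\end{document}
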